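# A linear time word-RAM algorithm for the bottleneck transportation problem with $n^{1-\varepsilon}$ sources and demands of moderate bit length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Woeginger [Operations Research Letters 24 (1999), 25–28] solved the bottleneck transportation problem with $s$ sources and $n$ destinations in $O(2^s n)$ time, which is linear when $s$ is fixed.

We show that linear time remains possible when $s$ is almost as large as $n$. For every $\varepsilon>0$ there is a $\delta>0$ such that all instances with $s\le n^{1-\varepsilon}$ whose total demand has at most $n^\delta$ bits can be solved in $O(sn)$ time. The algorithm is deterministic and runs on a word RAM. The costs may be arbitrary word-size integers.

**Keywords.** Transportation problem, bottleneck cost, linear time algorithm, minimum cost flow.

## 1 Introduction

An instance of the $s\times n$ *bottleneck transportation problem* (BTP) consists of non-negative integer supplies $a_i$, demands $b_j$ and costs $c_{ij}$, where $\sum_i a_i=\sum_j b_j=A$. The task is to solve

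$$
\begin{array}{llll}
\text{(BTP)} & \min & \max\{c_{ij}: x_{ij}>0\} & \\
& \text{s.t.} & \sum_{j=1}^{n} x_{ij}=a_i & \text{for } 1\le i\le s\\
& & \sum_{i=1}^{s} x_{ij}=b_j & \text{for } 1\le j\le n\\
& & x_{ij}\ge 0 & \text{for all } i,j.
\end{array}
$$

The indices $i$ are *sources*, the indices $j$ are *destinations*, and the pairs $(i,j)$ are *connections*. By symmetry we may take $s\le n$, and we assume $A\ge1$. The input has $\Theta(sn)$ coefficients, so linear time means $O(sn)$ time. See Garfinkel & Rao [9] for background.

Varadarajan [19] obtained linear time for $s=2$. Hochbaum & Woeginger [12] extended this to every fixed $s$ by treating the $2^s$ feasibility conditions one at a time. Their running time is $O(2^s n)$.

For larger $s$, binary search over the costs reduces the BTP to $O(\log n)$ maximum flow problems. With the bipartite flow algorithms of Gusfield, Martel & Fernandez-Baca [10] or Ahuja, Orlin, Stein & Tarjan [1], this takes $O(s^2n\log n)$ time. For polynomially bounded $A$, the deterministic flow algorithm of van den Brand et al. [4] gives $(sn)^{1+o(1)}$ time, and the recent randomized algorithm of Wice [20] gives $sn\log^{O(1)}n$ expected time. None of these bounds is linear.

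The *linear transportation problem*, which minimizes $\sum c_{ij}x_{ij}$ under the same constraints, has also been studied for few sources. Brenner [5] solves it in $O(s^2n(\log n+s\log s))$ time. Tokuyama & Nakano [18] reach $O(sn)$ time with randomization, provided that $n>s^5\log^3 s$ and the ratios between demands are polynomially bounded. Theirs is the closest earlier result known to us in which linear time is achieved with a polynomial number of sources.

We work on a unit cost word RAM with the usual arithmetic and bit operations. A word has $\Omega(\log n)$ bits and can hold $A$ and any cost. Logarithms are binary.

**Contribution of this note.** For every fixed $\varepsilon>0$, we solve the BTP deterministically in $O(sn)$ time whenever $s\le n^{1-\varepsilon}$ and $A$ has at most $n^\delta$ bits, where $\delta>0$ depends only on $\varepsilon$. The condition on $A$ holds for large $n$ if the word length is logarithmic, or even polylogarithmic. For $s\le\frac12\log n$ it is not needed, so the linear bound of [12] is included. The hidden constant depends on $\varepsilon$, and we make no claim of practicality.

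The algorithm assigns all demand to sources and then removes the overload in many small rounds. Altogether it moves only $O(n\log n)$ pieces of demand, at a cost of $O(s/\log n)$ each. The main difficulty is to find these moves in linear time. We find them by minimum cost flow computations in sparse networks, whose sizes summed over all rounds are polynomially smaller than $sn$. This is made possible by a deterministic rule that replaces a set by a constant number of its elements while keeping all unions fairly large (Lemma 1).

Several ingredients adapt earlier ideas. Lemma 1 is in the spirit of the fingerprint method of Kleitman & Winston [15]. The bound on the number of moves is a weighted form of the path length argument of Hopcroft & Karp [13], and very large and very small demands are handled much as in Orlin's scaling analysis [16]. The factor $\log n$ is saved by the tabulation technique of Arlazarov et al. [2], which Feder & Motwani [6] used in a related form for bipartite matching. The search for the optimal cost follows Gabow & Tarjan [7].

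**Organization of the note.** Section 2 proves the fingerprint lemma and states the known results that we use. Section 3 describes and analyzes the algorithm.

## 2 Technical Preliminaries

The first lemma selects a small *fingerprint* $F_h$ from each set $N_h$ of a sequence.

**Lemma 1** *Let $q,k\ge2$ and $\tau\ge1$ be integers. Suppose that at most $q^\tau$ non-empty subsets $N_1,N_2,\ldots$ of an ordered $k$-element set arrive one by one, each with at most $q$ elements. When $N_h$ arrives, one can choose in $O(\tau|N_h|\log k)$ time a non-empty set $F_h\subseteq N_h$ of at most $\tau+1$ elements, in such a way that every index set $I$ satisfies*

$$
\Big|\bigcup_{h\in I}N_h\Big|\ \le\ (\tau+1)\,q\,\Big|\bigcup_{h\in I}F_h\Big|^{\tau}.
$$

**Proof.** Give every string of length at most $\tau$ over the ground set a counter, initially zero. A string of length $d$ is *full* if its counter equals $q^{\tau-d}$.

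To process $N_h$, start at the empty string and increment its counter. As long as the current string $W$ has length less than $\tau$ and some $x\in N_h$ makes $Wx$ non-full, move to such a string $Wx$ and increment its counter. Let $W_h$ be the string at which we stop. The set $F_h$ consists of the letters of $W_h$ and one arbitrary element of $N_h$. Storing the visited strings in a trie, with a balanced search tree at each node, gives the time bound.

The counter of a string $W$ of length $d$ never exceeds $q^{\tau-d}$. If $d<\tau$, the counters of the strings $Wx$ add up to at most that of $W$, so at most $q$ of these strings ever become full. Let $C(W)$ be the set of their last letters. If $d=\tau$, then at most one set stops at $W$. Let $C(W)$ be this set, or the empty set if there is none. In both cases $|C(W)|\le q$, and the stopping rule gives $N_h\subseteq C(W_h)$ for all $h$.

Let $I$ be non-empty and put $t=|\bigcup_{h\in I}F_h|\ge1$. The strings $W_h$ with $h\in I$ use at most $t$ different letters. Hence at most $1+t+\cdots+t^\tau\le(\tau+1)t^\tau$ of them are distinct, and the inequality follows. ∎

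The other three lemmas are known.

**Lemma 2** (Gale [8]) *Consider suppliers with non-negative capacities and consumers with non-negative real demands, where each consumer has access to a prescribed set of suppliers. All demands can be met if and only if the total demand of every set $S$ of consumers is at most the total capacity of the suppliers accessible to some member of $S$.* ∎

**Lemma 3** *Consider a network with $m$ arcs, integer capacities and demands bounded by $U\ge2$, and integer costs bounded by $C\ge2$.*

*(a) An integer minimum cost flow can be computed deterministically in $m^{1+o(1)}\log U\log C$ time.*

*(b) Call an arc free if its flow lies strictly between zero and its capacity. Given an integer flow and an arc set $D$, one can change the flow on $D$ in $O(m\log m)$ time so that the free arcs of $D$ contain no undirected cycle. Feasibility, integrality and all node balances are preserved.* ∎

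Part (a) is Theorem 1.1 of [4]. Part (b) is standard cycle cancelling with the dynamic trees of Sleator & Tarjan [17]; see also Kang & Payor [14]. The free arcs of $D$ are inserted one at a time into a forest. When an arc closes a cycle, flow is pushed around it until some arc reaches a bound, and the arcs that are no longer free are discarded.

**Lemma 4** (Han & Thorup [11]) *On a word RAM, a set of $M$ distinct word-size integers can be split deterministically in $O(M)$ time into a sequence of sets of size at most $\sqrt M$, such that every element of an earlier set is smaller than every element of a later set.* ∎

## 3 The linear time algorithm

Order the connections by cost and break ties by their indices. A set of connections is *feasible* if the constraints of the BTP have a solution supported on it. The optimal value is the cost of the last connection in the shortest feasible prefix of this order, and every solution supported on that prefix is optimal.

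We maintain an infeasible prefix $P$ and a set $Q$ of *candidates* such that $P\cup Q$ is a feasible prefix. Initially $P$ is empty and $Q$ contains all connections. The goal is to reach $|Q|=1$. Whenever a set of connections is under consideration, $\ell(j)$ denotes the set of sources that it joins to destination $j$.

**Few sources.** Suppose first that $s\le\frac12\log n$. Store each $\ell(j)$ as an $s$-bit integer, and keep a table with the total demand of the destinations for each of the $2^s\le\sqrt n$ possible values. Adding or removing a connection takes constant time.

Repeatedly find the median of $Q$ by the method of [3], test $P$ together with the lower half of $Q$ for feasibility, and halve $Q$ accordingly. The median computations and table updates take $O(sn)$ time in total. Each of the $O(\log n)$ tests is a flow problem between the sources and the table entries, and takes $O(s^2\sqrt n)$ time by [10]. At the end, the flow into each table entry is distributed greedily among its destinations. The total time is $O(sn)$, regardless of $A$.

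**Parameters.** From now on let $\frac12\log n<s\le n^{1-\varepsilon}$, where $0<\varepsilon<1$ is fixed. Put

$$
\tau=\lceil 8/\varepsilon\rceil,\qquad z=\lceil n^{1/\tau^2}\rceil,\qquad q=z^\tau,\qquad k=(\tau+1)\,q\,z^\tau,\qquad \eta=\frac{z}{2k}.
$$

Further put $y=z^{1/10}$ and $\delta=1/(10\tau^2)$. We assume that the number $L$ of bits of $A$ is at most $n^\delta$. Since $k=O(n^{\varepsilon/4})$, we may assume $n$ so large that

$$
L\le y,\qquad \log n\le y,\qquad z^{16}\le k,\qquad sk^2\le n\le q^\tau. \tag{1}
$$

Most of this section is devoted to solving the following problem in $O(sn)$ time.

> $(\ast)$ Given sets of connections $E_1\subseteq\cdots\subseteq E_r$, called *levels*, with $r\le z$ and $E_r$ feasible, find the first feasible level and an integer solution supported on it.

The levels are given by listing their successive differences. We start at the first level at which $\ell(j)\neq\emptyset$ for all $j$ with $b_j>0$, and we leave a level only after proving it infeasible.

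**Parcels and groups.** The demand of each destination $j$ is divided into *parcels*. A parcel $p$ has a positive integer *size* $\sigma(p)$ and is assigned to a source in $\ell(j)$. The sources in $\ell(j)$ are said to be *admissible* for $p$. The *scale* of $p$ is the power of two $u$ with $u\le\sigma(p)<2u$. Initially every positive demand is a single parcel, assigned to any admissible source. A parcel keeps its identity when it is moved whole. When it is cut, it is replaced by new parcels. Parcels are never merged.

The *load* of a source is the total size of its parcels. Let $\Delta$ be the total amount by which the loads exceed the supplies. We stop when $\Delta=0$, since the parcels then describe a solution.

The parcels are partitioned into *groups*. A group has at most $k$ parcels, all with the same source and the same scale. To *place* a collection of parcels, we divide it into at most $sL$ classes by source and scale, and cut each class into new groups of $k$ parcels, at most one of them incomplete. We begin by placing the initial parcels. After its creation, a group can only lose parcels. Let $G$ be the number of groups created so far.

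For a group $g$ and a source $i$, let $N(g,i)$ be the set of parcels of $g$ for which $i$ is admissible. This set is *thin* if $1\le|N(g,i)|\le z$ and *fat* if $|N(g,i)|>z$.

Each group runs its own copy of the procedure of Lemma 1. The algorithm works in rounds, and at the start of a round every thin set $N(g,i)$ is passed to the procedure, unless it has already been passed for the same $i$ at the current level. Its fingerprint is denoted by $F(g,i)$. Within one level $N(g,i)$ can only shrink, so it takes at most $z$ thin values. Thus a group passes at most $sz^2\le q^\tau$ sets in all, and Lemma 1 applies.

For every set $S$ of sources $i$ whose sets $N(g,i)$ are thin, we have

$$
\Big|\bigcup_{i\in S}F(g,i)\Big|\ \ge\ 2\eta\,\Big|\bigcup_{i\in S}N(g,i)\Big|. \tag{2}
$$

Indeed, let $t$ be the left-hand side. If $t\ge z$, then (2) holds because $g$ has at most $k$ parcels. If $t<z$, Lemma 1 bounds the union on the right by $(\tau+1)qz^{\tau-1}t=t/(2\eta)$.

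**One round.** We build a network $H$. Its nodes are an origin, a terminal, the sources, the groups, and the parcels that occur in current fingerprints. Its arcs are as follows.

- The origin has an arc to each overloaded source, with the overload as capacity. Each underloaded source has an arc to the terminal, with the unused supply as capacity.
- A group $g$ of scale $u$ is entered from its source by an arc of capacity $zu$ and of cost $1/u$ per unit of flow.
- If $N(g,i)$ is fat, there is a *direct* arc $g\to i$.
- If a parcel $p$ occurs in a fingerprint of $g$, there is an arc $g\to p$ of capacity $\sigma(p)$, and an arc $p\to i$ for every $i$ with $p\in F(g,i)$.

The direct arcs and the arcs $p\to i$ get capacity $2zA$, which no flow can attain. Only the arcs entering groups have non-zero cost. Since $\tau$ is constant, $H$ has $O(sG)$ arcs.

Call a parcel of scale $u$ *small* if $u\le\Delta/(8n)$, *large* if $u\ge n\Delta$, and *medium* otherwise. Let $\mu$ be the number of medium parcels, and put

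$$
v=\max\{1,\lfloor\eta\Delta/2\rfloor\}.
$$

The round is *successful* if $H$ has an origin–terminal flow of value $v$ and cost at most $2\eta\mu+s$. In this case we move parcels along an integer minimum cost flow of value $v$, as described in Lemma 6. Otherwise we pass to the next level.

**Lemma 5** *If the current level is feasible and there are at most $2n$ parcels, then the round is successful.*

**Proof.** Let $x$ be a solution supported on the current level. For every parcel $p$, say of destination $j$, send $\sigma(p)$ units from its source to $p$, and send $\sigma(p)x_{ij}/b_j$ units from $p$ to each admissible source $i$. In this auxiliary flow, source $i$ emits its load and receives $a_i$.

Decompose the flow into cycles and simple paths from overloaded to underloaded sources. The paths carry $\Delta$ units in total. Discard the cycles and all paths through small parcels. The small parcels have total size at most $2n\cdot2\Delta/(8n)=\Delta/2$, so the remaining flow $f$ has value at least $\Delta/2$.

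Charge $1/u$ for each unit that $f$ sends through a parcel of scale $u$. A medium parcel is charged at most $2$. A large parcel carries at most $\Delta$ units and is charged at most $1/n$. The total charge is therefore at most $2\mu+2$.

We now route $\eta f$ in $H$. Fix a group $g$ of scale $u$, and let $f_i$ be the amount that $f$ sends from the parcels of $g$ to source $i$. Then $\eta\sum_i f_i\le\eta\cdot2uk=zu$, so the arc entering $g$ has enough capacity. If $N(g,i)$ is fat, we send $\eta f_i$ along the direct arc. For every set $S$ of sources with thin sets, (2) gives

$$
\eta\sum_{i\in S}f_i\ \le\ 2\eta u\,\Big|\bigcup_{i\in S}N(g,i)\Big|\ \le\ u\,\Big|\bigcup_{i\in S}F(g,i)\Big|.
$$

The last expression is at most the total size of the parcels in these fingerprints. By Lemma 2, the amounts $\eta f_i$ for all thin sets can be sent simultaneously through the parcel nodes of $g$. Hence $H$ has a flow of value at least $\eta\Delta/2$ and cost at most $\eta(2\mu+2)\le2\eta\mu+s$.

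If $\eta\Delta/2\ge1$, we scale this flow down to value $v$. Otherwise $v=1$, and we send one unit along a simple origin–terminal path. Such a path exists because $H$ has a flow of positive value. Its capacities are positive integers and its cost is at most $s$. ∎

**Lemma 6** *In a successful round, parcels can be cut and moved so that $\Delta$ decreases by $v$, the number of parcels increases by at most $G+s$, and at most $2\eta\mu+s+2(G+s)$ parcels have to be placed in new groups.*

**Proof.** Take an integer minimum cost flow of value $v$, and apply Lemma 3(b) to the set $D$ of arcs that leave groups or parcels. This does not change the cost.

First, for every arc $p\to i$ with positive flow, take that amount from $p$ and send it to $i$. Then treat the direct arcs $g\to i$ with positive flow one by one. For each, collect the required amount from what is left of the parcels in $N(g,i)$, exhausting one parcel before starting the next, and send it to $i$. Enough is always left: if $g$ has scale $u$, then $N(g,i)$ has total size greater than $zu$, whereas at most $zu$ units are taken from $g$ altogether.

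Only admissible sources receive parcels, and the loads change as the flow prescribes. Thus $\Delta$ decreases by $v$. We remove all affected parcels from their groups and place the resulting parcels, including the remainders that stay at their source.

To count the pieces, let $X$ be the set of parcel nodes with positive flow. Let $d_p\ge1$ be the number of free arcs at $p\in X$, and let $h$ be the number of direct arcs with positive flow. The free arcs of $D$ form a forest with $\sum_{p\in X}d_p+h$ edges on at most $|X|+G+s$ nodes. Therefore

$$
\sum_{p\in X}(d_p-1)+h\ \le\ G+s.
$$

The first step divides $p\in X$ into exactly $d_p$ pieces: one for each outgoing arc with positive flow, and a remainder if the incoming arc is free. Each direct arc causes at most one further cut. So the number of parcels increases by at most $G+s$, and the parcels that are cut yield at most $2(G+s)$ pieces.

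Every other affected parcel is moved whole and contributes at least $1$ to the cost of the flow. There are at most $2\eta\mu+s$ such parcels. ∎

Since $v\ge\eta\Delta/4$, a successful round multiplies $\Delta$ by at most $1-\eta/4$. There are thus $O(L/\eta)$ successful rounds and at most $z$ unsuccessful ones. By (1), the total number of rounds is

$$
R=O(ky/z). \tag{3}
$$

**Lemma 7** *For large $n$, there are never more than $2n$ parcels, and $G+s\le ny/k$ holds throughout. The total number of placements of parcels in groups is $O(n\log n)$.*

**Proof.** We use induction on the rounds. Initially $G\le n/k+sL$, so the bound on $G+s$ follows from (1). Suppose that it has held at the start of every round so far.

By Lemma 6 and (3), the number of parcels has increased by at most $Rny/k=O(ny^2/z)$, which is at most $n$ for large $n$. Hence there are at most $2n$ parcels. Cutting a parcel into $d\ge2$ pieces creates $d\le2(d-1)$ new ones, so at most $3n$ different parcels have ever existed.

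A parcel of scale $u$ is medium only while $u/n<\Delta<8nu$, and hence during $O(\eta^{-1}\log n)$ successful rounds. The sum of $\eta\mu$ over all successful rounds so far is therefore $O(n\log n)$. By Lemma 6, the number of placements is at most

$$
n+O(n\log n)+3Rny/k=O(n\log n).
$$

The initialization and each round create at most $sL$ incomplete groups. Using (1) and (3), we obtain

$$
G+s=O(n\log n/k)+O(RsL)=O(n\log n/k).
$$

The constants do not depend on the round, and $\log n=o(y)$. Thus $G+s\le ny/k$ for large $n$. ∎

Lemmas 5 and 7 show that only infeasible levels are abandoned. Hence the algorithm solves $(\ast)$ correctly.

**Implementation.** Let $\beta=\lfloor\log y\rfloor$, so that $\beta=\Theta(\log n)$ and $\beta\le s$. Divide the sources into $\lceil s/\beta\rceil=O(s/\log n)$ blocks of at most $\beta$ sources. For every block, each destination $j$ stores the intersection of $\ell(j)$ with the block as a $\beta$-bit *pattern*. It also keeps a list of its parcels.

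For every block and each of the at most $y$ patterns, a group keeps a doubly linked list of its parcels with that pattern, together with the length of the list. Each parcel points to its list entries. The running time has four parts.

*(i) Maintaining parcels.* Inserting a parcel into a group, or removing it, takes $O(s/\log n)$ time. By Lemma 7, these operations take $O(sn)$ time in total. The scale of a new parcel is found by binary search in $O(\log n)$ time, for a total of $O(n\log n)=O(sn)$. Initializing the lists of all groups takes $O(sy\cdot ny/k)=O(sn)$ time.

*(ii) Changing levels.* A new connection $(i,j)$ changes one pattern of $j$, and takes constant time for $j$ and for each of its parcels. This happens at most $s$ times for each $j$. The number of parcels of a destination never decreases, and there are at most $2n$ parcels at the end. The total time is $O(sn)$.

*(iii) Fingerprints.* A thin set $N(g,i)$ can be listed in $O(y+z)$ time by visiting the patterns that contain $i$. Its fingerprint takes a further $O(z\log n)$ time. Each group does this at most $sz^2$ times, so the total time is $O(sz^3y\cdot ny/k)=O(sn)$.

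*(iv) The remaining work in a round.* From the list lengths we obtain all numbers $|N(g,i)|$ in $O(sy)$ time per group. These numbers identify the thin and the fat sets. They also show which thin sets have changed within the current level. We then compute $\mu$ and build $H$, which has $m=O(sny/k)$ arcs.

Multiply the costs by $2^L$ to make them integers, and add an origin–terminal arc of prohibitive cost to detect infeasibility. All capacities and costs have $O(L+\log n)=O(y)$ bits, and $m^{o(1)}=O(y)$. So the two algorithms of Lemma 3 take $O(sny^4/k)$ time.

In carrying out Lemma 6, we remove each parcel from its group as soon as it is exhausted. A direct arc then takes $O(y)$ time, plus constant time for each parcel that it exhausts. Bucketing the parcels to be placed takes $O(sL)$ time, plus constant time per parcel. The costs per parcel are covered by (i). Apart from them, a round takes $O(sny^4/k)$ time, and by (3) all rounds together take

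$$
O\Big(\frac{ky}{z}\cdot\frac{sny^4}{k}\Big)=O\Big(\frac{sn}{\sqrt z}\Big)
$$

time. This completes the proof that $(\ast)$ can be solved in $O(sn)$ time.

**Narrowing the candidates.** We divide $Q$ into at most $z$ parts that are consecutive in the cost order. If $|Q|\le z$, we sort $Q$ and use singletons. Otherwise we append to each cost the index of its connection and apply Lemma 4; keys of a constant number of words only affect the constant factor. We then merge consecutive sets, closing a part as soon as it has at least $|Q|/z$ elements. Every part has size at most

$$
|Q|/z+\sqrt{|Q|}\ \le\ 2|Q|/\sqrt z.
$$

Let $E_0=P$, and let $E_t$ consist of $P$ and the first $t$ parts. We solve $(\ast)$ to find the first feasible level $E_t$, and replace $P$ by $E_{t-1}$ and $Q$ by the $t$-th part. Since $sn\le z^{2\tau^2}$, we reach $|Q|=1$ after $O(\tau^2)=O(1)$ iterations of $O(sn)$ time each. The solution found in the last iteration is optimal. We have proved the following.

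**Theorem 8** *For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If $s\le n^{1-\varepsilon}$ and the total demand has at most $n^\delta$ bits, then the optimal value and an optimal integer solution of the $s\times n$ bottleneck transportation problem can be computed deterministically in $O(sn)$ time on a word RAM. For $s\le\frac12\log n$, the bound of $n^\delta$ bits is not needed.* ∎

We close with two consequences. First, if $A$ is polynomially bounded in $n$, then for every fixed $0<\varepsilon\le1$ and all $s\le n$ the BTP can be solved deterministically in $O(sn+s^{2+\varepsilon})$ time. For $s\le n^{1-\varepsilon/4}$ this is Theorem 8. Otherwise $n\le s^{1+\varepsilon/3}$, and binary search with Lemma 3(a) takes $(sn)^{1+o(1)}=O(s^{2+\varepsilon})$ time.

Second, Lemma 4 is the only step that does more with the costs than compare them. If only comparisons of costs are allowed, we can follow [7] and cut $Q$ into $\min\{z,2^{\lceil sn/|Q|\rceil}\}$ nearly equal parts by repeated median finding. An iteration still takes $O(sn)$ time. The ratio $sn/|Q|$ is exponentiated in each iteration until $z$ parts are used, so the total time under the hypotheses of Theorem 8 is $O(sn\log^* n)$.

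Our method does not give linear time for $s=n$. Nor does it remove the bound on the length of $A$ when $s$ is much larger than $\log n$.
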